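\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\mm}{\mathbf m}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

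\title{Weakened Events and Dimension Bounds for\\ Regularity-Conditioned Reachability\\ in Linear Stieltjes Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constant-coefficient linear Stieltjes system with $N$ events, the reachable space does not depend on the positive event weights. Neither does the space reachable at bounded super-$g$-H\"older cost as one event vanishes. We determine how far this insensitivity extends to the cost in high dimension. We consider weights in $(0,1]$ and systems in which some control keeps the growth of any state below a factor $H$ during $N$ events of unit weight. Fix $\delta>0$ and a budget $e^L$ above a sufficiently large power of $NH$. For every clock, the largest number $r$ of states per input that such a system can steer within the budget is an explicit time--frequency area, up to factors $1\pm\delta$ in the area and in $L$, and an error $O_\delta(L\log(2+N/L))$. Suppose that all weights equal a fixed $\theta<1$, that $r=o(N)$, and that $N\log(NH)=o(r^2)$. Then the least possible worst-target cost is
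\[
 \exp\Bigl(\bigl(\tfrac{\pi^2}{8}+o(1)\bigr)\tfrac{1-\theta}{\theta}\,\tfrac{r^2}{N}\Bigr),
\]
whereas $\lceil r\rceil$ events of unit weight allow cost $2$. In the same regime we find the exact curve along which this exponent grows as one interior event vanishes.
\end{abstract}

\section{Introduction}

Suppose that a system with many states is actuated only at $N$ events, and that these events fall short of their nominal weight. Some are slightly weakened and others almost disappear. How many states can still be steered within a given regularity budget? We answer this question with a bound valid for a whole class of systems and a construction that matches it to leading order.

On a purely atomic Stieltjes clock with weights $m_1,\dots,m_N$, a linear system with $n$ states and $p$ inputs evolves by
\begin{equation}\label{eq:law}
 x_j=(I+m_jA)x_{j-1}+m_jBu_j .
\end{equation}
For $\alpha>1$, the super-$g$-H\"older seminorm of a trajectory is $\max_j\|x_j-x_{j-1}\|/m_j^\alpha$ \cite{IDK}. Fern\'andez \cite{F} studied the least such cost of reaching a target from zero when one weight $m_\ell=\eps$ tends to zero. Put $\cK_k=\Ran[B,AB,\dots,A^{k-1}B]$. He proved that the cost stays bounded exactly on
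\begin{equation}\label{eq:F}
 \mathcal B_\ell=\bigl(\cK_{\ell-1}\cap A^{-1}(\Ran B)\bigr)+\cK_{N-\ell},
\end{equation}
and that elsewhere it is at least of order $\eps^{1-\alpha}$. Uncertain weights and several vanishing events are among the extensions that he proposes.

The surviving weights are absent from \eqref{eq:F}. For a suitable system, about $r=n/p$ events after the vanishing one therefore make every target available at bounded cost, whatever their weights. One would like to improve this to a cost bound that is moderate in the dimension and tolerates a small loss of weight. We show that no such bound exists, unless the system has rapid growth that no control can prevent.

To be precise, normalize the nominal weight to $1$ and let $0<m_j\le1$. Call a system \emph{$H$-holdable} if, from every initial state, some control keeps the growth of the norm below a factor $H$ during $N$ nominal events. If all weights are at most $\theta<1$, we prove that \emph{every} $H$-holdable system has a unit target of cost at least
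\begin{equation}\label{eq:intro-lower}
 (NH)^{-C}\exp\bigl(c(1-\theta)r^2/N\bigr),
\end{equation}
with absolute constants $c,C>0$. A shift register needs only $\lceil r\rceil$ nominal events to achieve cost $2$. After a loss of one percent of each weight, polynomial cost and polynomial $H$ require at least of the order of $r^2/\log r$ events.

A heuristic calculation explains the mechanism and suggests the exact answer. Take a mode that a nominal event rotates by the angle $\ph$. An event of weight $m$ multiplies it by $1-m+me^{\ii\ph}$, a point on a chord of the unit circle. The events after the $j$th thus damp it by $|P_j(e^{\ii\ph})|$, where
\[
 P_j(z)=\prod_{i>j}(1-m_i+m_iz).
\]
To arrive with unit amplitude, the mode must cross event $j$ with amplitude $|P_j(e^{\ii\ph})|^{-1}$. The drift then produces a normalized jump of about $m_j^{1-\alpha}|P_j(e^{\ii\ph})|^{-1}$. Let $W_L(\ph)$ be the total weight following the last event at which this quantity exceeds $e^L$. Counting duration times bandwidth gives
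\begin{equation}\label{eq:intro-area}
 \cN(L)=\frac1\pi\int_0^\pi W_L(\ph)\,d\ph
\end{equation}
degrees of freedom per input.

Theorem~\ref{thm:main} proves that \eqref{eq:intro-area} is the largest number of states per input that an $H$-holdable system can steer at cost $e^L$. It requires $L\ge C_\delta\log(NH)$. It holds up to factors $1\pm\delta$ in $\cN$ and in $L$, and an error $O_\delta(L\log(2+N/L))$. The constants depend only on $\delta$, so any number of weights may vanish, at any rates.

Two consequences are explicit. Fix $\alpha$ and $\theta$, and assume $r=o(N)$ and $N\log(NH)=o(r^2)$. If all weights equal $\theta$, the logarithm of the best worst-target cost is asymptotic to
\begin{equation}\label{eq:Lstar}
 L_*=\frac{\pi^2}{8}\,\frac{1-\theta}{\theta}\,\frac{r^2}{N}.
\end{equation}
If one weight is lowered to $\eps$ and a fraction $\kappa\in(0,1)$ of the events follow it, the exponent rises from $L_*$ to $L_*/\kappa$. It does so along an explicit nonlinear curve in the variable $(\alpha-1)\log(1/\eps)/L_*$. The transition to the singular limit is therefore not a power law in $\eps$.

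The closest quantitative work concerns control energy for time-invariant discrete systems. Pasqualetti, Zampieri and Bullo \cite{PZB} and Olshevsky \cite{O} obtained exponential lower bounds for diagonalizable matrices with clustered spectrum. In particular, an exponent of order $r^2/N$ appears in \cite[Theorem~3]{O} for Hermitian matrices with stable eigenvalues. We take from these papers the idea of approximating the reachability map by one of low rank. The duration--bandwidth count goes back to Landau and Pollak \cite{LP}. Lemma~\ref{lem:compat} is a quantitative form of the compatibility identity of \cite{F}. Jackson kernels, Chernoff bounds and cutoffs with controlled derivatives \cite{H} are standard tools. The contribution here is the two-sided law with its leading constant. It covers arbitrary weights in $(0,1]$, includes the effect of compatibility, and needs neither normality nor diagonalizability.

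Section~\ref{sec:frame} fixes the framework, and Section~\ref{sec:law} states the dimension law. Sections~\ref{sec:nec} and~\ref{sec:suf} prove its two halves. Section~\ref{sec:bench} evaluates it for weakened clocks, and Section~\ref{sec:disc} discusses its scope.

\section{Stieltjes framework and the worst-target cost}\label{sec:frame}

\subsection{Finite atomic clocks and the regularity cost}

Throughout, $\alpha>1$, $N\ge2$, the matrices $A,B$ are real and constant, and vector norms are Euclidean. A \emph{clock} is a vector $\mm\in(0,1]^N$. It lists in temporal order the atoms of a purely atomic Stieltjes measure $\mu_g$. The equation $x'_g=Ax+Bu$ then reduces to \eqref{eq:law}. Since the controls are unrestricted, a sequence $(x_j)$ is a trajectory exactly when
\[
 x_j-(I+m_jA)x_{j-1}\in\Ran B\qquad(1\le j\le N).
\]
By \cite[Theorem~3.3]{IDK}, the super-$g$-H\"older seminorm of the associated step function is its largest normalized jump. As in \cite{F}, put
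\[
 \Lambda_{\alpha,\mm}(d)=\min\Bigl\{\max_j\frac{\|x_j-x_{j-1}\|}{m_j^\alpha}:
 (x_j)\text{ is a trajectory},\ x_0=0,\ x_N=d\Bigr\},
\]
with value $+\infty$ if there is no such trajectory. We study the \emph{worst-target cost}
\[
 \Lambda^*_{\mm}(A,B)=\sup_{\|d\|=1}\Lambda_{\alpha,\mm}(d).
\]
Clearly $\Lambda^*_\mm\ge1/N$. If $\Lambda^*_\mm$ is finite and $\rank B\le p$, then $n\le pN$, because $x_N\in\cK_N$.

\subsection{Holdability and why it is needed}

\begin{definition}[Holdable pair]
Let $H\ge1$. The pair $(A,B)$ is \emph{$H$-holdable} if for every $y_0\in\R^n$ there are $y_1,\dots,y_N$ with
\[
 y_k-(I+A)y_{k-1}\in\Ran B,\qquad \|y_k\|\le H\|y_0\|\qquad(1\le k\le N).
\]
\end{definition}

Every pair is $H$-holdable for some $H$. One may take $H=1$ if $I+A+BF$ is a contraction for some feedback $F$.

\begin{example}[Two shift registers]
Let $U$ be the nilpotent shift, $Ue_k=e_{k+1}$ for $k<n$, and let $B=e_1$ and $N\ge n$.

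The pair $(U-I,B)$ is $1$-holdable. With unit weights, we can feed in the coordinates of $d$ one at a time, so $\Lambda^*_\mm\le2$.

Now fix any clock. The pair $(U,B)$ reaches $e_k$ using only the last $k$ events, with $x_j\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$ for $j<N$. Multiplying the $i$th coordinate by $\lambda^{i-k}$ gives a trajectory of $(\lambda U,B)$ with the same endpoint, whose earlier states are $O(1/\lambda)$. Hence $\limsup_{\lambda\to\infty}\Lambda^*_\mm(\lambda U,B)\le m_N^{-\alpha}$ in every dimension. A lower bound that grows with the dimension must therefore account for amplification.
\end{example}

Holdability can always be realized by a constant feedback, with a loss that is independent of the dimension.

\begin{lemma}[Feedback reduction]\label{lem:feedback}
If $(A,B)$ is $H$-holdable, there is a real matrix $T$ such that $\Ran(T-I-A)\subseteq\Ran B$ and
\[
 \|T^k\|\le\sqrt{2N}\,H\,(2H)^{k/N}\qquad(k\ge0).
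\]
\end{lemma}

\begin{proof}
Let $\rho=(2H)^{1/N}$. The sequences $(y_k)_{k\ge0}$ with $y_k-(I+A)y_{k-1}\in\Ran B$ and $\sum_k\rho^{-2k}\|y_k\|^2<\infty$ form a Hilbert space. Given $y_0$, repeated use of holdability gives a sequence with $\|y_k\|\le H^{s+1}\|y_0\|$ for $sN\le k<(s+1)N$. Its squared norm is at most $2NH^2\|y_0\|^2$.

The sequence of least norm starting at $y_0$ depends linearly on $y_0$. Define $Ty_0$ to be its term $y_1$. Its tail is the sequence of least norm starting at $y_1$, so $y_k=T^ky_0$. Thus $\rho^{-2k}\|T^ky_0\|^2\le2NH^2\|y_0\|^2$.
\end{proof}

\section{Usable weight and the dimension law}\label{sec:law}

For $0\le j\le N$ put
\[
 P_j(z)=\prod_{i>j}(1-m_i+m_iz),\qquad M_j=\sum_{i>j}m_i,\qquad V_j=\sum_{i>j}m_i(1-m_i).
\]
We have $|1-m+me^{\ii\ph}|^2=1-4m(1-m)\sin^2(\ph/2)$. On $[0,\pi]$, the modulus of each factor is therefore nonincreasing and lies between $\cos(\ph/2)$ and $1$. The inequalities $t\le-\log(1-t)\le t/(1-t)$ give
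\begin{equation}\label{eq:damp}
 2V_j\sin^2(\ph/2)\le-\log|P_j(e^{\ii\ph})|\le2V_j\tan^2(\ph/2)\qquad(0\le\ph<\pi).
\end{equation}

\begin{definition}[Usable weight and area]
For $L>0$ and $\ph\in[0,\pi]$, let $J_L(\ph)$ be the largest $j\in\{1,\dots,N\}$ such that
\begin{equation}\label{eq:block}
 m_j^{\alpha-1}|P_j(e^{\ii\ph})|<e^{-L},
\end{equation}
and let $J_L(\ph)=0$ if there is none. The \emph{usable weight} is $W_{\mm,L}(\ph)=M_{J_L(\ph)}$. For a nonempty family $\cM\subseteq(0,1]^N$ of clocks, set
\[
 \cN_\cM(L)=\frac1\pi\int_0^\pi\inf_{\mm\in\cM}W_{\mm,L}(\ph)\,d\ph .
\]
We write $\cN_\mm$ when $\cM=\{\mm\}$.
\end{definition}

The usable weight is at most $N$. It is nonincreasing in $\ph$ and nondecreasing in $L$.

\begin{theorem}[Dimension law]\label{thm:main}
For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following properties. Let $n,p\ge1$, $H\ge1$ and $L\ge C_\delta\log(NH)$, and put $\cE=L\log(2+N/L)$.
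\begin{enumerate}
\item[(a)] Let $\mm\in(0,1]^N$. If an $H$-holdable pair with $n$ states and $\rank B\le p$ satisfies $\Lambda^*_\mm(A,B)\le e^L$, then
\[
 \frac np\le(1+\delta)\,\cN_\mm\bigl((1+\delta)L\bigr)+C_\delta\cE .
\]
\item[(b)] Let $\emptyset\ne\cM\subseteq(0,1]^N$. If
\[
 \frac np\le(1-\delta)\,\cN_\cM\bigl((1-\delta)L\bigr)-C_\delta\cE ,
\]
then there is a $1$-holdable pair with $n$ states and $\rank B\le p$ such that $\Lambda^*_\mm(A,B)\le e^L$ for every $\mm\in\cM$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:block} combines two effects. The factor $m_j^{\alpha-1}$ is the compatibility scale of \cite{F}, which belongs to a single event. The factor $|P_j|$ is the damping accumulated over all later events. It can be exponentially small even when no weight is small.

\paragraph{Conventions for the proof.}
It suffices to treat $\delta\le1/100$ and to obtain $1\pm8\delta$ in place of $1\pm\delta$. We may assume $1\le L\le N$. Indeed, if $L>N$ and $C_\delta\ge2$, then (a) follows from $n\le pN$ and (b) is vacuous.

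In Sections~\ref{sec:nec} and~\ref{sec:suf}, the letters $c,C,C_1,C_2,\dots$ denote positive constants that depend only on $\delta$. We write
\[
 X\lesssim Y\quad\text{if}\quad X\le(NH)^CY.
\]
The constant $C_\delta$ is chosen last, so that every such factor $(NH)^C$ is at most $e^{\delta^2L}$.

For $f=\sum_kf_kz^k$ on the unit circle, put $\|f\|_1=\sum_k|f_k|$ and $f_+=\sum_{k\ge0}f_kz^k$. If $\Sigma$ is a set of $S$ consecutive integers and $\zeta^S=1$, put
\[
 D_{\Sigma,\zeta}(z)=\frac1S\sum_{k\in\Sigma}(z/\zeta)^k .
\]
This kernel equals $1$ at $\zeta$ and vanishes at the other $S$th roots of unity. Also $\|D_{\Sigma,\zeta}\|_1=1$.

Both halves of the proof use the frequencies $\omega_b=\pi(1-\delta)^b$. Let $b_*$ be the least $b$ with $\omega_b\le L/N$. Then $b_*\ge2$, $\omega_{b_*}\ge(1-\delta)L/N$ and $b_*L\le C\cE$.

\section{Necessity: a bound for every holdable system}\label{sec:nec}

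Assume the hypotheses of Theorem~\ref{thm:main}(a), and take $T$ from Lemma~\ref{lem:feedback}. All Laurent polynomials in this section have exponents in $[-CN,CN]$. For them,
\[
 \|f\|_\infty\le\|f\|_1\lesssim\|f\|_\infty,\qquad \|f_+(T)\|\lesssim\|f\|_1 ,
\]
where $\|f\|_\infty$ is the maximum on the unit circle.

Call a trajectory \emph{affordable} if it starts at zero and has cost at most $e^L$. For such a trajectory $\|x_j\|\le Ne^L$, and
\[
 c_j:=x_j-(1-m_j+m_jT)x_{j-1}\in\Ran B,\qquad\|c_j\|\lesssim e^L .
\]
For $i\le j$, the quotient $P_i/P_j$ is a polynomial with $\|P_i/P_j\|_1=1$. Iterating the event law gives
\begin{equation}\label{eq:voc}
 x_j=(P_k/P_j)(T)x_k+\sum_{k<i\le j}(P_i/P_j)(T)c_i\qquad(0\le k\le j\le N).
\end{equation}

Let $y$ be a vector that depends on the affordable trajectory. We call it \emph{$D$-thin} if there is a subspace $Y\subseteq\CC^n$, independent of the trajectory, with
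\[
 \dim Y\le pD,\qquad\dist(y,Y)\lesssim e^{-\delta L}.
\]
In a sum of at most $CN$ thin vectors, the parameters $D$ add. Applying a fixed matrix of norm $\lesssim1$ preserves thinness. We shall show that a delayed endpoint $T^Rx_N$ is thin, and then remove the delay.

\subsection{Two sources of thin vectors}

The first source is confinement in both duration and frequency.

\begin{lemma}[Band count]\label{lem:band}
Let $f_1,\dots,f_N$ be fixed Laurent polynomials whose exponents lie in one set $\Sigma$ of $S$ consecutive integers. Suppose that $|f_i(e^{\ii\ph})|\lesssim e^{-4L}$ for all $\ph\in[-\pi,\pi]$ outside the band $a\le|\ph|\le a+\lambda$. Then $\sum_i(f_i)_+(T)c_i$ is $(S\lambda/\pi+2)$-thin.
\end{lemma}

\begin{proof}
Interpolation gives $f_i=\sum_{\zeta^S=1}f_i(\zeta)D_{\Sigma,\zeta}$. At most $S\lambda/\pi+2$ of the roots lie in the band. Let $Y$ be the sum of the complex spans of $(D_{\Sigma,\zeta})_+(T)\Ran B$ over these roots. The other roots contribute a vector of norm $\lesssim e^{-3L}$.
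\end{proof}

The second source is the regularity constraint at one event.

\begin{lemma}[Quantitative compatibility]\label{lem:compat}
For each polynomial $h$ of degree at most $CN$, there is a subspace $Y_h$ of dimension at most $p$ such that every affordable trajectory satisfies
\[
 \dist(h(T)x_j,Y_h)\lesssim e^L\bigl(m_j^{\alpha-1}\|h\|_\infty+|h(1)|\bigr)\qquad(1\le j\le N).
\]
\end{lemma}

\begin{proof}
Write $h(z)=h(1)+(z-1)\tilde h(z)$, so that $\|\tilde h\|_1\lesssim\|h\|_\infty$. The vector
\[
 v=(x_j-x_{j-1})/m_j=(T-I)x_{j-1}+c_j/m_j
\]
has norm at most $e^Lm_j^{\alpha-1}$, and
\[
 h(T)x_j=h(1)x_{j-1}+(\tilde h+m_jh)(T)v-\tilde h(T)c_j/m_j .
\]
Take for $Y_h$ the complex span of $\tilde h(T)\Ran B$.
\end{proof}

\subsection{Frequency decomposition of the endpoint}

\begin{lemma}[Low-pass filters]\label{lem:filter}
For $1\le b\le b_*$ there is a trigonometric polynomial $\psi_b$ of degree at most $R_b=\lceil C_1L/\omega_b\rceil$, with $0\le\psi_b\le1$, such that
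\[
 1-\psi_b\lesssim e^{-4L}\ \text{ for }|\ph|\le(1-\delta^2)\omega_b,
 \qquad
 \psi_b\lesssim e^{-4L}\ \text{ for }(1+\delta^2)\omega_b\le|\ph|\le\pi .
\]
\end{lemma}

\begin{proof}
Let $s=\lceil e\pi/(\delta^2\omega_b)\rceil$ and $\Theta(\ph)=|s^{-1}\sum_{0\le k<s}e^{\ii k\ph}|^{2\lceil2L\rceil}$. This is a nonnegative trigonometric polynomial of degree at most $R_b$, for a suitable $C_1$. It is at most $e^{-4L}$ for $\delta^2\omega_b\le|\ph|\le\pi$. Its mean bounds all its coefficients and $\Theta(0)=1$, so the mean is at least $1/(2R_b+1)$. Normalize $\Theta$ to have integral one, and convolve it on the circle with the indicator of $[-\omega_b,\omega_b]$.
\end{proof}

We regard the filters as Laurent polynomials in $z=e^{\ii\ph}$. Put $\psi_0=1$, $\chi_b=\psi_{b-1}-\psi_b$ and $\omega_b^-=(1-\delta^2)\omega_b$. Then $1=\psi_{b_*}+\sum_{b=1}^{b_*}\chi_b$. The function $\chi_b$ has degree at most $R_b$ and modulus at most $1$. Moreover, $|\chi_b|\lesssim e^{-4L}$ outside the band
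\begin{equation}\label{eq:band}
 \omega_b^-\le|\ph|\le\omega_b^-+\delta(1+2\delta)\omega_{b-1}.
\end{equation}

We also need to locate the coefficients of $P_j$. They are nonnegative, and $P_j(e^t)\le\exp((e^t-1)M_j)$ for real $t$. Taking $t=\delta$ and $t=-1$ gives the Chernoff bounds
\begin{equation}\label{eq:chernoff}
 \sum_{k>(1+\delta)M_j+4L/\delta}(P_j)_k\le e^{-4L},\qquad
 \sum_{k<M_j/2-4L}(P_j)_k\le e^{-4L}.
\end{equation}

\begin{proposition}[The delayed endpoint is thin]\label{prop:thin}
Let $L'=(1+2\delta)L$ and $R=\lceil C_2L\rceil$, with $C_2$ sufficiently large. Then $T^Rx_N$ is $D$-thin, where
\[
 D=\frac{(1+\delta)(1+2\delta)}{(1-\delta)^2}\,\cN_\mm(L')+C\cE .
\]
\end{proposition}

In each band we cut the clock at the last blocking event. The controls after the cut are counted by Lemma~\ref{lem:band}. Those before it must pass through the blocking event, where Lemma~\ref{lem:compat} applies.

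\begin{proof}
\emph{An event that blocks all frequencies.}
Let $j_0$ be the last index with $m_{j_0}^{\alpha-1}<e^{-(1+\delta)L}$, and let $j_0=0$ if there is none. We claim that $x_{j_0}$ is $CL$-thin. This is trivial if $j_0=0$.

Otherwise, consider the polynomial $\psi=z^{R_{b_*}}\psi_{b_*}$. It has degree at most $CN$, and $|\psi|\lesssim e^{-4L}$ for $|\ph|>2L/N$. By \eqref{eq:voc} with $k=0$ and Lemma~\ref{lem:band}, the vector $\psi(T)x_{j_0}$ is $CL$-thin. Since $|1-\psi(1)|\lesssim e^{-4L}$, Lemma~\ref{lem:compat} shows that $(1-\psi)(T)x_{j_0}$ is $1$-thin. The claim follows.

\emph{The decomposition.}
By \eqref{eq:voc} and the linearity of $f\mapsto f_+$,
\begin{equation}\label{eq:decomp}
 T^Rx_N=T^RP_{j_0}(T)x_{j_0}+\sum_{i>j_0}(z^R\psi_{b_*}P_i)_+(T)c_i
 +\sum_{b=1}^{b_*}\ \sum_{i>j_0}(z^R\chi_bP_i)_+(T)c_i .
\end{equation}
The first term is $CL$-thin by the claim, and the second is $CL$-thin by Lemma~\ref{lem:band}. Fix $b$ and put $j=\max\{j_0,J_{L'}(\omega_b^-)\}$. Split the corresponding inner sum as $y'+y''$, where $y'$ collects the indices $i>j$ and $y''$ collects the indices $j_0<i\le j$.

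\emph{Controls after the cut.}
For $i>j$ we have $M_i\le M_j$. Delete from each $P_i$ the exponents above $(1+\delta)M_j+4L/\delta$. By \eqref{eq:chernoff}, this changes $y'$ by a vector of norm $\lesssim e^{-3L}$. Lemma~\ref{lem:band} now applies with the band \eqref{eq:band} and $S\le(1+\delta)M_j+2R_b+CL$. We have $R_b\omega_{b-1}\le CL$ and $M_j\le W_{\mm,L'}(\omega_b^-)$. Hence $y'$ is $D_b$-thin, with
\begin{equation}\label{eq:Db}
 D_b=(1+\delta)(1+2\delta)\,\frac{\delta\omega_{b-1}}\pi\,W_{\mm,L'}(\omega_b^-)+CL .
\end{equation}

\emph{Controls before the cut.}
If $j=j_0$, then $y''=0$. If $j>j_0$, then
\begin{equation}\label{eq:cut}
 m_j^{\alpha-1}|P_j(e^{\ii\omega_b^-})|<e^{-(1+2\delta)L},\qquad m_j^{\alpha-1}\ge e^{-(1+\delta)L}.
\end{equation}
Thus $|P_j(e^{\ii\omega_b^-})|<e^{-\delta L}$. As $\omega_b^-\le(1-\delta)\pi$, the upper bound in \eqref{eq:damp} gives $M_j\ge V_j\ge cL/\omega_b^2$. By the inequality of arithmetic and geometric means,
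\[
 R+M_j/2-4L\ge\sqrt{2c(C_2-4)}\,L/\omega_b\ge R_b
\]
once $C_2$ is large. This choice does not depend on $b$.

Put $f=z^R\chi_bP_j$ and $h=f_+$. The last inequality and the second bound in \eqref{eq:chernoff} give $\|f-h\|_1\lesssim e^{-4L}$. For $i\le j$ it follows that
\[
 \|(z^R\chi_bP_i)_+-hP_i/P_j\|_1\lesssim e^{-4L}.
\]
By \eqref{eq:voc}, the vector $y''$ therefore differs by $\lesssim e^{-3L}$ from
\[
 h(T)x_j-(hP_{j_0}/P_j)(T)x_{j_0}.
\]
The filter $\chi_b$ is negligible for $|\ph|<\omega_b^-$, and $|P_j|$ is nonincreasing in $|\ph|$. Hence
\[
 \|h\|_\infty\lesssim|P_j(e^{\ii\omega_b^-})|+e^{-4L},\qquad|h(1)|\lesssim e^{-4L}.
\]
By Lemma~\ref{lem:compat} and \eqref{eq:cut}, $h(T)x_j$ is $1$-thin. The term containing $x_{j_0}$ is $CL$-thin. So $y''$ is $CL$-thin.

\emph{Summation.}
We have $\omega_b^-\ge\omega_{b+1}$ and $\omega_{b+1}-\omega_{b+2}=\delta(1-\delta)^2\omega_{b-1}$. Monotonicity of the usable weight gives
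\[
 \delta\omega_{b-1}W_{\mm,L'}(\omega_b^-)\le(1-\delta)^{-2}\int_{\omega_{b+2}}^{\omega_{b+1}}W_{\mm,L'}(\ph)\,d\ph .
\]
Insert this in \eqref{eq:Db}, add the contributions to \eqref{eq:decomp}, and use $b_*L\le C\cE$.
\end{proof}

\subsection{Removing the delay}

The matrix $T$ may be singular, so $T^R$ cannot simply be inverted. However, reachability within the budget prevents $T^R$ from strongly contracting many directions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Every real unit vector is the endpoint of an affordable trajectory. Proposition~\ref{prop:thin} therefore gives
\begin{equation}\label{eq:sv}
 \sigma_k(T^R)\lesssim e^{-\delta L}\qquad(k>pD).
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\Ran B$, and put $G_s=\sum_{0\le k<s}T^k\Pi(T^k)^\top$ and $G=G_N$. By \eqref{eq:voc}, every unit vector can be written as $d=\sum_{k<N}T^kv_k$, with $v_k\in\Ran B$ and $\sum_k\|v_k\|\lesssim e^L$. Taking the scalar product with $d$ gives $1\le(d^\top Gd)^{1/2}\sum_k\|v_k\|$. Thus $G$ is invertible, $\|G^{-1/2}\|\lesssim e^L$, and $\|G^{1/2}\|\lesssim1$.

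Next,
\[
 T^RG(T^R)^\top+G_R=G_{N+R}\succeq G,\qquad\rank G_R\le pR .
\]
So at most $pR$ singular values of $G^{-1/2}T^RG^{1/2}$ are smaller than $1$. Raise them to $1$ in a singular value decomposition, and conjugate back. We obtain a matrix $\widetilde T$ with
\[
 |\det\widetilde T|\ge1,\qquad\rank(\widetilde T-T^R)\le pR,\qquad\|\widetilde T\|\lesssim e^L .
\]
All singular values of $\widetilde T$ are at most $e^{2L}$. For $k>pR$ we have $\sigma_k(\widetilde T)\le\sigma_{k-pR}(T^R)\le e^{\delta^2L}$. For $k>pR+pD$, \eqref{eq:sv} improves this bound to $e^{\delta^2L-\delta L}$. Taking the logarithm of the determinant gives
\[
 0\le2LpR+\delta^2Ln-\delta L(n-pR-pD).
\]
Hence $(1-\delta)n/p\le D+(1+2/\delta)R$. Since $R\le C\cE$, we conclude that
\[
 n/p\le(1+8\delta)\,\cN_\mm\bigl((1+2\delta)L\bigr)+C\cE.\qedhere
\]
\end{proof}

\section{Sufficiency: oscillators that fill the area}\label{sec:suf}

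We now construct a system of undamped oscillators whose frequencies are distributed according to the usable weight. Put
\[
 L_0=(1-\delta)L,\qquad W=\inf_{\mm\in\cM}W_{\mm,L_0}.
\]
For $2\le b\le b_*$, define $W_b=W(\omega_{b-1})$ and the intervals
\[
 I_b=[\omega_b,\omega_{b-1}],\qquad I_b^\circ=[\omega_b+\delta^2\omega_{b-1},\,(1-\delta^2)\omega_{b-1}].
\]
On $I_b$, each factor of $P_j$ has modulus at least $\cos((1-\delta)\pi/2)$. Given a clock, let $J=J_{L_0}(\omega_{b-1})$. No event after $J$ satisfies \eqref{eq:block} at level $L_0$ on $I_b$, so
\begin{equation}\label{eq:pass}
 |P_{j-1}(e^{\ii\ph})|^{-1}\le Ce^{L_0}m_j^{\alpha-1},\qquad m_j^{\alpha-1}\ge e^{-L_0}
 \qquad(J<j\le N,\ \ph\in I_b).
\end{equation}

\subsection{Wave packets run backwards}

The next lemma says that, within one band, division by $P_J$ shifts Fourier coefficients by $-M_J$ and spreads them only slightly.

\begin{lemma}[Localization]\label{lem:loc}
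For $2\le b\le b_*$ there are a number $\xi_b\in[1,CL/\omega_b]$ and a smooth function $\eta_b:\R\to[0,1]$, both independent of the clock, with the following properties. The function $\eta_b$ is supported in $I_b$, equals $1$ on $I_b^\circ$, and satisfies $|\eta_b'|\le CN$. For both $w(\ph)=1$ and $w(\ph)=e^{\ii M_J\ph}/P_J(e^{\ii\ph})$,
\[
 \Bigl|\frac1{2\pi}\int\eta_b(\ph)w(\ph)e^{-\ii\xi\ph}\,d\ph\Bigr|\le e^{-3L}(\xi_b/\xi)^2
 \qquad(\xi\in\R,\ |\xi|\ge\xi_b).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:pass} with $j=J+1$ and by \eqref{eq:damp}, we have $V_J\omega_b^2\le CL$. This is also true if $J=N$. The second choice of $w$ equals $\prod_{i>J}q_{m_i}^{-1}$, where
\[
 q_m(\ph)=(1-m)e^{-\ii m\ph}+me^{\ii(1-m)\ph}.
\]
Let $\ph$ be complex and within distance $\delta\omega_b/2$ of $I_b$. The arguments of the two summands differ by at most $(1-\delta/2)\pi$, so $|q_m(\ph)|\ge c$. The linear Taylor terms cancel, so $|q_m(\ph)-1|\le Cm(1-m)\omega_b^2$. Hence $|q_m(\ph)|^{-1}\le1+Cm(1-m)\omega_b^2$. Both choices of $w$ are thus holomorphic and bounded by $e^{C_3L}$ on this neighbourhood.

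Let $K=\lceil(C_3+3)L\rceil+2$. Take the indicator of $I_b^\circ$ enlarged by $\delta^2\omega_b/2$ on each side. Convolve it with $K$ copies of a fixed smooth probability density, rescaled to have support radius $\delta^2\omega_b/(4K)$; compare \cite[Section~1.4]{H}. The result $\eta_b$ has the stated support and plateau, and $|\eta_b^{(k)}|\le(CK/\omega_b)^k$ for $0\le k\le K$. In particular, $|\eta_b'|\le CN$.

Cauchy's estimates and Leibniz's rule give $|(\eta_bw)^{(K)}|\le e^{C_3L}(C_4K/\omega_b)^K$ with $C_4\ge1$. Put $\xi_b=eC_4K/\omega_b$. After $K$ integrations by parts, the expression in the statement is at most $e^{C_3L-K}(\xi_b/|\xi|)^K$.
\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{The system.}
Retain the band $b$ if $\delta W_b\ge\xi_b$. For a retained band, let $\Sigma_b$ be the set of integers in $[\delta W_b,(1-\delta)W_b]$. Its cardinality $S_b$ is at least $(1-2\delta)W_b-1>0$. Let $\cZ_b$ be the set of $S_b$th roots of unity with argument in $I_b^\circ$, and put $\cZ=\bigcup_b\cZ_b$.

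Regard $\CC^\cZ$ as a real Euclidean space of dimension $n_0=2|\cZ|$. Define
\[
 T=\operatorname{diag}(\zeta)_{\zeta\in\cZ},\qquad A=T-I,\qquad Bu=(u)_{\zeta\in\cZ}\quad(u\in\R).
\]
Since $T$ is orthogonal, this single-input pair is $1$-holdable.

\emph{Its dimension.}
The interval $I_b^\circ$ has length $\delta(1-2\delta)\omega_{b-1}$, and a discarded band has $\omega_{b-1}W_b\le CL$. Therefore
\[
 n_0\ge\frac{(1-2\delta)^2}\pi\sum_{b=2}^{b_*}\delta\omega_{b-1}W_b-C\cE .
\]
Monotonicity gives $\delta\omega_{b-1}W_b\ge(1-\delta)\int_{\omega_{b-1}}^{\omega_{b-2}}W$. The remaining interval $[0,\omega_{b_*-1}]$ contributes at most $CL$ to the integral of $W$. Thus
\begin{equation}\label{eq:n0}
 n_0\ge(1-5\delta)\,\cN_\cM(L_0)-C\cE .
\end{equation}
Also $n_0\le2Nb_*\lesssim1$.

\emph{Steering one coordinate.}
Fix $\mm\in\cM$, $\zeta\in\cZ_b$ and a complex number $a$ with $|a|\le1$. Let $J=J_{L_0}(\omega_{b-1})$, so that $M_J\ge W_b$. On the unit circle define
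\[
 F_0(e^{\ii\ph})=a\,\eta_b(\ph)D_{\Sigma_b,\zeta}(e^{\ii\ph})\quad(|\ph|\le\pi),
 \qquad F(z)=F_0(z)+\overline{F_0(\bar z)} .
\]
The function $F$ has real Fourier coefficients. It equals $a$ at $\zeta$ and vanishes at all other points of $\cZ$. For $J\le j\le N$, the quotient $F/P_j$, extended by zero off the support of $F$, is smooth. Put
\[
 h_j=(F/P_j)_+,\qquad y_j=(h_j(\zeta'))_{\zeta'\in\cZ}.
\]
The identity $F/P_j=(1-m_j+m_jz)F/P_{j-1}$ shows that $h_j-(1-m_j+m_jz)h_{j-1}$ is a real constant, namely $m_j$ times the coefficient of $z^{-1}$ in $F/P_{j-1}$. Hence $(y_j)_{j\ge J}$ satisfies \eqref{eq:law} exactly, with real controls.

The same identity gives
\[
 h_j-h_{j-1}=m_j\bigl((z-1)F/P_{j-1}\bigr)_+ .
\]
With derivatives taken in $\ph$, we have $|F|\le1$, $|F'|\le CN$ and $|P_{j-1}'/P_{j-1}|\le CN$ on the support of $F$. Use \eqref{eq:pass} and the standard inequality $\|f\|_1\le\|f\|_\infty+2\|f'\|_\infty$. They give
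\begin{equation}\label{eq:incr}
 \|y_j-y_{j-1}\|\lesssim e^{L_0}m_j^\alpha\qquad(J<j\le N).
\end{equation}

\emph{The two endpoints.}
Let $k\in\Sigma_b$. The coefficient of $z^\nu$ in $\eta_bz^k$ is the integral of Lemma~\ref{lem:loc} with $w=1$ and $\xi=\nu-k$. For $\nu<0$ we have $|\xi|\ge\delta W_b\ge\xi_b$. The coefficient of $z^\nu$ in $\eta_bz^k/P_J$ is the same integral with the second choice of $w$ and $\xi=\nu-k+M_J$. For $\nu\ge0$ we again have $\xi\ge\delta W_b\ge\xi_b$. Summing over $\nu$ and averaging over $k$ gives
\[
 \|F-F_+\|_1+\|(F/P_J)_+\|_1\lesssim e^{-3L}.
\]
Consequently $\|y_N-ae_\zeta\|+\|y_J\|\lesssim e^{-3L}$, where $e_\zeta$ is the coordinate vector.

Subtract from $(y_j)_{j\ge J}$ the uncontrolled motion starting at $y_J$. Each matrix $1-m_j+m_jT$ is a contraction, so this motion has norm $\lesssim e^{-3L}$. By \eqref{eq:pass}, its jump at event $j>J$ is at most $2m_j\|y_J\|\lesssim m_j^\alpha$. The difference vanishes at $J$, and we extend it by zero to earlier events. By \eqref{eq:incr}, we obtain a trajectory from zero with cost $\lesssim e^{L_0}$. Its endpoint differs from $ae_\zeta$ by $\lesssim e^{-3L}$.

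\emph{Exact steering.}
Add these trajectories over $\zeta\in\cZ$. Every $d$ is then reached within distance $\|d\|/2$ at cost $\lesssim e^{L_0}\|d\|$. Repeat the procedure on the residual and sum the resulting geometric series of trajectories. This gives $\Lambda^*_\mm\lesssim e^{L_0}$, and hence $\Lambda^*_\mm\le e^L$, for every $\mm\in\cM$.

\emph{Prescribed $n$ and $p$.}
The orthogonal sum of $p$ copies of the system is $1$-holdable and satisfies the same cost bound. By \eqref{eq:n0}, its dimension $pn_0$ is at least $n$.

To lower the dimension by one, choose a line in $A^{-1}(\Ran B)$. This is possible because that space has dimension at least $\rank B$, and $B\ne0$ when the cost is finite. Let $Q$ be the orthogonal projection onto the complement of the line. Put $A'=QA|_{\Ran Q}$ and $B'=QB$. Since $QAx-A'Qx\in\Ran B'$ for all $x$, the map $Q$ sends trajectories of $(A,B)$ to trajectories of $(A',B')$ on every clock. It does not increase norms, so $1$-holdability and the cost bound are preserved. Repeat until the dimension is $n$.
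\end{proof}

\section{Weakened clocks and a vanishing event}\label{sec:bench}

We now evaluate the area. Write $r=n/p$.

\subsection{A lower bound without small weights}

\begin{proposition}[Cost of a uniform loss of weight]\label{prop:univ}
There are absolute constants $c,C>0$ with the following property. Let $0<\theta<1$ and $\mm\in(0,\theta]^N$. Every $H$-holdable pair with $n$ states and $\rank B\le p$ satisfies
\[
 \Lambda^*_\mm(A,B)\ge(NH)^{-C}\exp\bigl(c(1-\theta)r^2/N\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that the cost is finite, so $r\le N$. Put $L=\max\{\log\Lambda^*_\mm,\,C_{1/2}\log(NH)\}$ and $J=J_{2L}(\ph)$. If $J<N$, then $|P_{J+1}(e^{\ii\ph})|\ge e^{-2L}$. Since $V_j\ge(1-\theta)M_j$, \eqref{eq:damp} gives
\[
 W_{\mm,2L}(\ph)\le1+\min\Bigl\{N,\frac{\pi^2L}{(1-\theta)\ph^2}\Bigr\},
 \qquad \cN_\mm(2L)\le1+2\sqrt{\frac{LN}{1-\theta}} .
\]
If $L\le N$, then $\cE\le C\sqrt{LN}$, and Theorem~\ref{thm:main}(a) with $\delta=1/2$ gives $r\le C\sqrt{LN/(1-\theta)}$. If $L>N$, this inequality follows from $r\le N$. Thus $L\ge c(1-\theta)r^2/N$. Finally, $e^L\le(NH)^C\Lambda^*_\mm$ because $\Lambda^*_\mm\ge1/N$.
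\end{proof}

This proves \eqref{eq:intro-lower}. If $\theta$ is fixed, and $H$ and the cost are bounded by fixed powers of $N$, then $N\log N$ must be at least of order $r^2$.

\subsection{The exact transition to the singular limit}

Fix $\alpha>1$ and $\theta\in(0,1)$. Consider a sequence of parameters $(n,p,N,H)$ along which
\begin{equation}\label{eq:regime}
 \frac rN\longrightarrow0,\qquad\frac{N\log(NH)}{r^2}\longrightarrow0 .
\end{equation}
For example, one may take $N=\lceil r^{3/2}\rceil$ and $H$ polynomial in $r$. Let $L_*$ be as in \eqref{eq:Lstar}. Let $\Lambda^{\rm opt}_\mm$ be the infimum of $\Lambda^*_\mm(A,B)$ over $H$-holdable pairs with $n$ states and $\rank B\le p$. For $0<\kappa<1$ define
\[
 \Phi_\kappa(s)=
 \begin{cases}
 \sqrt\kappa+\dfrac{(1-\kappa)s}{2\sqrt\kappa},&0\le s\le\sqrt\kappa,\\[2ex]
 1-\dfrac{\sqrt\kappa\,(1-s)^2}{2s},&\sqrt\kappa\le s\le1 .
 \end{cases}
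\]
This function is continuous and increases from $\sqrt\kappa$ to $1$.

\begin{theorem}[Optimal exponent with one vanishing event]\label{thm:cross}
Assume \eqref{eq:regime}. Let $m_\ell=\eps\in(0,1]$ and $m_j=\theta$ for $j\ne\ell$. Suppose that
\[
 \frac{N-\ell}N\longrightarrow\kappa\in(0,1),\qquad
 \frac{(\alpha-1)\log(1/\eps)}{L_*}\longrightarrow\gamma\in[0,\infty].
\]
Then $L_*^{-1}\log\Lambda^{\rm opt}_\mm$ converges to the unique solution $y>0$ of
\begin{equation}\label{eq:curve}
 \sqrt y\;\Phi_\kappa\Bigl(\sqrt{\max\{1-\gamma/y,\,0\}}\Bigr)=1 .
\end{equation}
\end{theorem}

\begin{proof}
Denote the left side of \eqref{eq:curve} by $\Psi(y)$. It is continuous and strictly increasing from $0$ to $\infty$, so the solution is unique.

\emph{The area.}
Fix any $y>0$. Put
\[
 L=yL_*,\qquad s=\sqrt{\max\{1-\gamma/y,0\}},\qquad\ph_L=\sqrt{\frac{2L}{\theta(1-\theta)N}} .
\]
By \eqref{eq:regime}, we have $L/\log(NH)\to\infty$, $\ph_L\to0$ and $\cE=o(r)$. Moreover, $\theta N\ph_L/\pi=r\sqrt y/2$.

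Let $\ph=t\ph_L$ with $t>0$ fixed. Each factor of weight $\theta$ contributes $(1+o(1))t^2L/N$ to $-\log|P_j(e^{\ii\ph})|$. The factor of weight $\eps$ contributes $o(1)$. Therefore
\[
 -\frac1L\log\bigl(m_j^{\alpha-1}|P_j(e^{\ii\ph})|\bigr)=t^2\,\frac{N-j}N+o(1)
\]
uniformly for $j\ne\ell$. For $j=\ell$ the left side tends to $\gamma/y+\kappa t^2$. So event $\ell$ eventually satisfies \eqref{eq:block} if $t>s/\sqrt\kappa$, and eventually does not if $t<s/\sqrt\kappa$. It follows that
\[
 \frac{W_{\mm,L}(t\ph_L)}{\theta N}\longrightarrow
 \begin{cases}
 \min\{1,t^{-2}\},&t<s/\sqrt\kappa,\\
 \min\{\kappa,t^{-2}\},&t>s/\sqrt\kappa .
 \end{cases}
\]
The integral of the first branch is $s/\sqrt\kappa$ if $s\le\sqrt\kappa$, and $2-\sqrt\kappa/s$ otherwise. The integral of the second branch is $\sqrt\kappa(2-s)$. Their sum is $2\Phi_\kappa(s)$.

As in Proposition~\ref{prop:univ}, \eqref{eq:damp} gives $W_{\mm,L}(t\ph_L)\le2+N\min\{1,Ct^{-2}\}$. The term $2$ contributes at most $2=o(r)$ to the area. Dominated convergence now yields
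\[
 \cN_\mm(yL_*)/r\longrightarrow\Psi(y).
\]

\emph{Inversion.}
If $\Psi(y)<1$, choose $\delta$ with $(1+\delta)\Psi((1+\delta)y)<1$. Theorem~\ref{thm:main}(a) then eventually excludes every pair of cost at most $e^{yL_*}$. If $\Psi(y)>1$, choose $\delta$ with $(1-\delta)\Psi((1-\delta)y)>1$. Theorem~\ref{thm:main}(b) then eventually supplies such a pair.
\end{proof}

The curve has the parametrization $y=\Phi_\kappa(s)^{-2}$, $\gamma=(1-s^2)y$, followed by the plateau $y=1/\kappa$ for $\gamma\ge1/\kappa$. It starts flat:
\[
 y=1+\tfrac14\sqrt\kappa\,\gamma^2+O(\gamma^3)\qquad(\gamma\downarrow0).
\]
For $\kappa=1/4$ it passes through $(\gamma,y)=(0,1)$, $(48/49,64/49)$ and $(4,4)$.

Before the plateau we have $s>0$, and so $y>\gamma$. In this range even the best system costs exponentially more than the compatibility scale $\eps^{1-\alpha}$.

The plateau bounds the limit problem of \cite{F} from below. By \cite[Theorem~6.1]{F}, the cost of a target in $\mathcal B_\ell$ converges as $\eps\downarrow0$, and the limit dominates the cost at every $\eps>0$. So in the setting of Theorem~\ref{thm:cross}, every $H$-holdable pair with $\mathcal B_\ell=\R^n$ has a unit target whose limit cost is at least $\exp((1-o(1))L_*/\kappa)$.

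\subsection{Uncertain weights}

\begin{corollary}[Sharp constant, with one system for all clocks]\label{cor:robust}
Assume \eqref{eq:regime}. For the clock $\mm=(\theta,\dots,\theta)$,
\[
 \log\Lambda^{\rm opt}_\mm=(1+o(1))\,\frac{\pi^2}8\,\frac{1-\theta}\theta\,\frac{r^2}N .
\]
Moreover, there are $1$-holdable pairs with $n$ states and $\rank B\le p$ for which
\[
 \sup_{\mm\in[\theta,1]^N}\log\Lambda^*_\mm(A,B)\le(1+o(1))L_* .
\]
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:cross} with $\eps=\theta$ and $\ell=\lceil N/2\rceil$, so that $\gamma=0$.

For the second, let $\cM=[\theta,1]^N$. Every clock in $\cM$ has $M_0\ge\theta N$ and $V_j\le(1-\theta)M_j$. By \eqref{eq:damp} and \eqref{eq:block},
\[
 W_{\mm,L}(\ph)\ge\min\Bigl\{\theta N,\ \frac{L-(\alpha-1)\log(1/\theta)}{2(1-\theta)\tan^2(\ph/2)}\Bigr\}
 \qquad(0<\ph<\pi).
\]
Take $L=yL_*$ and $\ph=t\ph_L$. After division by $\theta N$, the right side tends to $\min\{1,t^{-2}\}$. Fatou's lemma gives $\liminf\cN_\cM(yL_*)/r\ge\sqrt y$. Theorem~\ref{thm:main}(b) therefore eventually applies for every fixed $y>1$.
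\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

The subspace formula \eqref{eq:F} ignores every weight that stays positive. For holdable systems of large dimension, the cost does not. Besides the range loss and compatibility loss of \cite{F}, there is a third obstruction: each weakened event slightly damps the oscillating modes, and this damping accumulates. The area $\cN_\mm$ measures how much of the clock remains usable once damping and compatibility are both taken into account.

The results have three limitations. First, they optimize over systems. For a prescribed pair $(A,B)$ they give a lower bound on the cost, which need not be attained. Second, the error term $\cE$ and the condition $L\ge C_\delta\log(NH)$ leave the leading constant undetermined when $N$ is comparable to $r$, and when the optimal cost is polynomial in $NH$. Proposition~\ref{prop:univ} still holds in both cases. Third, Corollary~\ref{cor:robust} provides one system for all clocks in $[\theta,1]^N$, but its controls depend on the clock. We have not treated weights that are revealed to the controller only as the events occur.

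\end{document}
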